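# Pre-training Loss Transfers Exactly to the Tasks That a Few Words Can Decide

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of language model pre-training give sufficient conditions under which a small cross-entropy loss makes the last-layer representation useful downstream. We give a condition that is also necessary, for an arbitrary ground-truth model and for downstream heads of arbitrary depth. Every low-loss model solves a task with a narrow head if and only if the task can be decided, with a margin, from the probability ratios of a few sampled words. The parameters on the two sides agree up to polynomials in each other and in the logarithm of the vocabulary size $n$. Assuming an "anchor vector" changes the answer in one respect: the decision may also compare these words with the bulk of the vocabulary. Our main tool shows that every model with bounded logits has a twin of nearly the same loss, on which any $r$ linear features are no more useful than $r\,\mathrm{polylog}(n)$ individual logits of the original. A power of $\log n$ is unavoidable.

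## 1 Introduction

A pre-trained language model is often used by freezing it and training a small head on its last hidden state. Pre-training controls the predicted word probabilities, whereas the head reads linear features of a hidden vector. A theory of transfer has to connect the two.

Existing theories do so by choosing a class of tasks. Saunshi et al. [2021] consider tasks that are linear in the word probabilities. Wu, Lee and Ge [2023] consider tasks that depend on a few words of interest and ignore very small probabilities. They also assume an anchor vector, a direction in representation space that predicts the log partition function of the bulk words. Under these assumptions they prove that every model with small loss admits a small ReLU head.

A head can do much more than inspect a few words. Each of its neurons can combine the entire vocabulary, its later layers can be arbitrary, and it can be trained for the model at hand. One might therefore expect a much larger class of tasks to transfer. This leads to our question:

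> *For **exactly which tasks** does a small pre-training loss guarantee that **some narrow head** on the representation succeeds?*

### 1.1 Our contributions

We work in the log-linear teacher–student setting of Wu et al. [2023]. A head of width $r$ is any function of $r$ linear features of the student's representation. We make no structural assumption on the language or on the task.

Section 3 gives two cases that any answer must explain. One task is decided by the probability of a single word, yet requires a head nearly as wide as the vocabulary. Another transfers to heads of constant width, although no bounded number of logits decides it.

Section 4 contains our main tool. We add noise to the logits of a student, raising its loss by at most $\epsilon$. On the resulting *twin*, every head of width $r$, for every task, is matched by a function of about $r/\epsilon^2$ logits of the original student. Here "about" hides logarithmic factors and the range of the logits. As a consequence, if every low-loss student admits a trained head, then a single rule that reads a few logits works for all low-loss students with bounded logits, without being fitted to any of them.

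Section 5 gives the characterization. A *word test* samples a few words and decides the label from their ground-truth probabilities, with a margin. We prove:

- A task transfers for all students if and only if it has a scale-invariant word test.
- A task transfers for all students with an anchor vector if and only if it has a word test on probabilities measured relative to the bulk.

Thus the three ingredients of Wu et al. (few words, insensitivity to tiny probabilities, and a reference level for the logits) are necessary in a suitable form. The set of words must be allowed to be random.

### 1.2 Related works

**Guarantees for downstream tasks:** The closest work is Wu et al. [2023], from which we take the setting, the bulk partition function and the anchor vector. Their two counterexamples show that particular heads can fail, but do not determine what other heads can achieve. Saunshi et al. [2021] obtain guarantees for classifiers applied after the softmax. Wei et al. [2021] analyze head and prompt tuning under latent-variable models. More recently, Wang [2026] studies linear probes for representations learned by token prediction, and Luthra et al. [2026] relate few-shot accuracy to the part of the label posterior that a representation captures. We know of no earlier necessary and sufficient condition covering all low-loss students and arbitrary narrow heads.

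**What the loss determines about representations:** Equal output distributions force linearly related representations under diversity conditions [Roeder et al., 2021]. Nielsen et al. [2025] show that this fails for distributions that are only close in KL divergence. Nielsen et al. [2026] recover it from closeness of logits. Liu et al. [2023] exhibit models with equal loss and different downstream accuracy. These works show that the loss does not determine everything, and we identify which tasks it does determine.

**Sketching and information theory:** Our proofs combine several known ideas. Heavy-tailed noise and Lewis weights are standard in $\ell_1$ sketching [Lewis, 1978, Sohler and Woodruff, 2011, Cohen and Peng, 2015]. Price and Woodruff [2011] analyze a noisy sketch as a Gaussian channel. The comparison between noisy channels and erasures is due to Polyanskiy and Wu [2017], and we use a variance form of it. Our passage from random noise to a margin is a version of randomized smoothing [Cohen et al., 2019].

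## 2 Problem setup

**Notations.** The vocabulary is $[n]$, with $n\ge3$. For $z\in\mathbb R^n$ and $S\subseteq[n]$, the restriction of $z$ to $S$ is $z_S$. The entrywise product is $\odot$. Logarithms are natural, and $C,c$ denote positive absolute constants.

**Ground-truth model.** Each context $x$ has a positive probability vector $p^*(x)$ for the missing word. It is otherwise arbitrary.

**Student model.** A student has a representation $v(x)\in\mathbb R^{d'}$, of any dimension, and a dictionary $v_1,\dots,v_n\in\mathbb R^{d'}$. Its logits are $z_j(x)=\langle v(x),v_j\rangle$, and its prediction is $p(x)=\mathrm{softmax}(z(x))$. The representation may use internal randomness, which is included in all expectations (see Remark 1).

**Pre-training.** The *loss* of a student is its excess cross-entropy,
$$\mathbb E_{x\sim\mathcal D_{pre}}D_{\rm KL}(p^*(x)\,\|\,p(x)).$$

**Downstream task.** A task consists of a distribution $\mathcal D_{DS}$ and labels $y(x)\in\{\pm1\}$. Our sufficiency results use the following standard assumption. The necessity results do not need it.

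**Assumption 1** (Coverage). *$\mathcal D_{pre}\ge\mu\,\mathcal D_{DS}$ for some $\mu\in(0,1]$.*

**Anchor vectors.** Whenever anchors are discussed, we fix bulk sets $B(x)\subseteq[n]$ and write $Z_{\rm bulk}(x)=\sum_{j\in B(x)}e^{z_j(x)}$. A student is *$\epsilon$-anchored* if some vector $v_0$ satisfies
$$\mathbb E_{x\sim\mathcal D_{pre}}\big|\langle v(x),v_0\rangle-\log Z_{\rm bulk}(x)\big|\le\epsilon .$$

**Assumption 2** (Bulk probability). *For every $x$, the probability $p^*(B(x))=\sum_{j\in B(x)}p_j^*(x)$ is at least $p_b>0$.*

We can now say what it means for the loss to guarantee transfer.

**Definition 1.** *A head of width $r$ is a classifier $g(Av(x))$, where $A\in\mathbb R^{r\times d'}$ and $g:\mathbb R^r\to\{\pm1\}$ is measurable. A task is $(\epsilon,r,\delta)$-transferable if every student of loss at most $\epsilon$ has a head of width $r$ with downstream error at most $\delta$. It is transferable with anchors if this holds for every such student that is also $\epsilon$-anchored.*

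The head may depend on the student. The definition covers linear probes and all networks with $r$ neurons in the first layer, with any depth, activations and weights.

**Remark 1.** Internal randomness prevents an unrestricted $g$ from memorizing a countable set of contexts through one real feature. For a finite family $\mathcal H$ of heads, it can be removed.

Suppose the contexts are countable and $\sum_x\mathcal D_{DS}(x)^2\le\eta^2/\log(4|\mathcal H|)$. Freeze the student's randomness independently at each context. By Hoeffding's inequality, with probability at least $3/4$ no head in $\mathcal H$ improves by more than $\eta$. By Markov's inequality, with probability at least $1/2$ the loss at most doubles. Some deterministic student therefore has both properties.

## 3 Cases that a characterization must explain

In both examples $\mathcal D_{pre}=\mathcal D_{DS}$ and the labels are balanced. The proofs are in Appendix C.

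### 3.1 One word can require a very wide head

**Theorem 1.** *There is a task with $p_1^*(x)\ge2/3$ on positive contexts and $p_1^*(x)\le1/4$ on negative contexts such that, for every $\epsilon\in(0,1]$:*

1. *Every $\epsilon$-anchored student of loss at most $\epsilon$ has a head of width one with error at most $C\sqrt\epsilon$.*
2. *For some student of loss at most $\epsilon$, every head with error at most $0.1$ has width at least $c\epsilon^2n/\log^6n$.*

This task is linear in the word probabilities, with a large margin. The obstacle is the normalization of the softmax, and no amount of depth overcomes it.

### 3.2 A narrow head can outperform any bounded set of words

**Theorem 2.** *For all sufficiently large $\ell$ and $n=4^\ell$, there is a task with the following properties.*

1. *It is $(c\delta,\lceil C\log(2/\delta)\rceil,\delta)$-transferable for every $\delta\in(0,1)$.*
2. *Every function of at most $c(\log n)^{1/4}$ fixed ground-truth logits has error at least $1/4$.*

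The words are the leaves of a tree, and the label records whether the logits vary at the odd or the even levels. A martingale transform detects this even in the presence of pre-training error. Hence a bound on the number of words in terms of the width must also depend on $n$.

## 4 "Twin" students reduce heads to a few logits

### 4.1 The twin of a general student

The gap in Theorem 2 can only be polylogarithmic.

**Theorem 3.** *Let $\epsilon\in(0,1]$, $\eta\in(0,1/3]$ and $R\ge1$. Every student with logits $z(x)\in[-R,R]^n$ has a twin with the following properties.*

1. *At every context, the expected KL divergence of the twin exceeds that of the student by at most $\epsilon$.*
2. *For every task and every head of width $r$ with error $\delta$ on the twin, there is a set $S$ with*
$$|S|\le C\,\frac{rR^2\log^4(n/\eta)}{\epsilon^2}\tag{1}$$
*such that some function of $z_S(x)$ has error at most $2\delta+5\eta$.*

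The twin does not depend on the task or on $r$. Its representation is $z(x)+\xi$, where $\xi$ is the noise in the next lemma. We write $\mathrm{mmse}(y\mid O)=\mathbb E(y-\mathbb E[y\mid O])^2$.

**Lemma 1** (Linear features versus coordinates). *For $\epsilon,\eta,R$ as above, there is a random vector $\xi\in(-\infty,0]^n$ with $\mathbb E|\xi_j|\le\epsilon$ for all $j$ and with the following property. For every random pair $(z,y)\in[-R,R]^n\times[-1,1]$ independent of $\xi$, and every $A\in\mathbb R^{r\times n}$, some set $S$ satisfying (1) has*
$$\mathrm{mmse}(y\mid z_S)\le\mathrm{mmse}\big(y\mid A(z+\xi)\big)+10\eta .$$

Cross-entropy charges only linearly for lowering a logit, so the twin can afford rare, large decreases. Any $r$ linear features spread these decreases into noise in all $r$ directions. The features then reveal no more than a very noisy look at each logit, and many such looks reveal no more than a few exact ones. Appendix A gives the proof.

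The lemma also applies to the concatenated logits of many positions or prompts, with $n$ replaced by their total number. It therefore covers heads on mean-pooled or concatenated last-layer representations.

A minimax argument removes the dependence of the words on the student.

**Corollary 1.** *Suppose a task is $(\epsilon_0+3\epsilon,r,\delta)$-transferable. Then there is a random pair $(S,h)$, with $S$ satisfying (1), such that $h(z_S(x))$ has expected error at most $2\delta+5\eta$ for every student with loss at most $\epsilon_0$ and logits in $[-R,R]$.*

### 4.2 Low-dimensional twins for concentrated predictions

The twin above has dimension $n$ and occasional very negative logits. Neither is needed when each context has few plausible words.

**Theorem 4.** *Suppose the student's logits lie in $[-R,R]$ and at most $m$ of them are nonzero at each context. For $r\ge1$ and $\epsilon,\eta,R$ as above, put $k=2rm^2R^2/(\epsilon\eta^2)$. There is a twin of dimension at most $Ck^2\log n$ with the following properties.*

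1. *Its loss exceeds that of the student by at most $\epsilon$.*
2. *Each of its logits equals the original logit, plus a term of size at most $\epsilon/4$, plus $N(0,\epsilon)$ noise.*
3. *If a head of width $r$ has error $\delta$ on it, then a function of at most $k$ original logits has error at most $\delta+\eta$.*

Such students exist whenever the top $m$ words carry probability at least $1-\zeta$. Set $z_j=\log(1+np_j^*/\epsilon)$ on those words and $z_j=0$ elsewhere. The loss is at most $\epsilon+\zeta\log(n/\epsilon)$. Corollary 1 and Theorem 4 are proved in Appendix D.

## 5 Word tests characterize performance transfer

### 5.1 Model and definitions

We now state a condition that involves only the ground truth and the task.

**Definition 2** (Word test). *Let $u^*(x)\in(0,\infty)^n$ and $\gamma\in(0,1]$. A $(k,\gamma,\delta)$-word test on $u^*$ is a finitely supported random pair $(S,g)$, independent of $x$, where $|S|\le k$ and $g:(0,\infty)^S\to\{\pm1\}$ is measurable. Put $q_j=\Pr[j\in S]$. We require that, outside an event of probability at most $\delta$ over $(S,g)$ and $x\sim\mathcal D_{DS}$,*
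$$g(u)=y(x)\quad\text{whenever}\quad|u_j-u_j^*(x)|\le\gamma q_j\ \text{ for all }j\in S.\tag{2}$$

*A **ratio test** is a word test on $u^*=p^*$ in which $g(\lambda u)=g(u)$ for all $\lambda>0$. An **anchored test** is any word test on $u^*(x)=p^*(x)/p^*(B(x))$.*

The tasks in the main theorem of Wu et al. [2023] have anchored tests. Take $S$ to be their $k$ words of interest and
$$g(u)=\mathrm{sign}\sum_{j\in S}a_j^*\max\{\log u_j-b_j^*,0\}.$$
The $j$-th summand is $|a_j^*|e^{-b_j^*}$-Lipschitz. Their assumptions therefore give (2) with $\delta=0$ and $\gamma=\Gamma/(8k)$, where $\Gamma$ is their normalized margin.

### 5.2 Main theorem and interpretations

**Theorem 5.** *The following statements hold for every ground-truth model and every task.*

*(a) **Sufficiency.** Suppose Assumption 1 holds and the task has a $(k,\gamma,\delta)$-ratio test. Then every student of loss at most $\epsilon$ has a head of width $k$ with error at most*
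$$\delta+\frac{\sqrt{2\epsilon/\mu}}{\gamma}.$$

*(b) **Necessity.** Let $\epsilon\in(0,1]$ and $\delta\in(0,1/300]$. Every $(\epsilon,r,\delta)$-transferable task has a $(k,\gamma,300\delta)$-ratio test with*
$$k\le\frac{Cr}{\epsilon^2}\log^6\frac{n}{\epsilon\delta},\qquad\gamma=\Big(\frac{\delta\epsilon^2}{400k}\Big)^{11}.$$

*(c) **Anchors.** Under Assumption 2, both statements hold for $\epsilon$-anchored students and anchored tests. The error in (a) becomes $\delta+10\sqrt{\epsilon/\mu}/(\gamma p_b^2)$, and the logarithm in (b) becomes $\log(n/(\epsilon\delta p_b))$.*

The proof is in Appendix B. To read the theorem as an equivalence, consider a sequence of tasks with growing vocabulary and fixed $\mu$. The following two statements are then equivalent:

- Every fixed accuracy is guaranteed with $r$ and $1/\epsilon$ polylogarithmic in $n$.
- Every fixed accuracy is attained by a ratio test with $k$ and $1/\gamma$ polylogarithmic in $n$.

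**Few words.** The number of words is linear in the width of the head. Dense features and additional layers gain at most a factor $\epsilon^{-2}\,\mathrm{polylog}(n/(\epsilon\delta))$.

**Tiny probabilities.** By (2), the test cannot rely on the value of $p_j^*$ below $\gamma q_j$. This threshold is proportional to how often the test uses word $j$. Rare words can matter, provided that the test spreads its choices over many of them.

**A reference level.** Suppose all sampled words lie below their thresholds. The box in (2) then contains a multiple of every positive vector, so a scale-invariant $g$ satisfying (2) must be constant. A nonconstant ratio test therefore needs a sampled word of appreciable probability to serve as a reference.

**The value of an anchor vector.** Part (c) shows that an anchor supplies this reference and, up to the stated factors, enlarges the class of tasks in no other way. By Theorem 1, this alone can reduce the required width from nearly $n$ to one.

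## 6 Conclusions, limitations and future work

We characterized the tasks for which pre-training loss guarantees that a narrow head succeeds, with and without an anchor vector. If narrow heads succeed on a task that has no small word test, the explanation must use some further property of the trained model.

Our results are asymptotic, and their constants are too large for present vocabularies. Theorem 5 loses polynomial factors between its two directions. For the specific class of Wu et al. [2023], their bound has a better dependence on the loss and the anchor error than our general one. The optimal power of $\log n$ remains open.

Transferability quantifies over all low-loss students. Restricting the dimension, the range of the logits or the training algorithm may allow more tasks to transfer, and Theorem 4 addresses the first two restrictions only for concentrated predictions. We also do not treat intermediate layers, adaptively chosen features or fine-tuning.

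## A Proof of Theorem 3

### A.1 Auxiliary lemmas

**Lemma 2** (Lewis, 1978). *Let nonzero vectors $a_j$ span $\mathbb R^r$. There is an invertible matrix $T$ such that $Ta_j=\lambda_j\theta_j$, where $\lambda_j>0$, $\|\theta_j\|_2=1$ and $\sum_j\lambda_j\theta_j\theta_j^\top=I$. In particular, $\sum_j\lambda_j=r$.*

*Proof.* The function $T\mapsto\sum_j\|Ta_j\|_2$ is a norm, so it attains a minimum on $\{\det T=1\}$. Put $b_j=Ta_j$ at a minimizer. Differentiating along $e^{tH}T$ gives $\sum_jb_j^\top Hb_j/\|b_j\|_2=0$ for every traceless $H$. Hence $\sum_jb_jb_j^\top/\|b_j\|_2$ is a positive multiple of $I$, and rescaling $T$ finishes the proof. $\square$

**Lemma 3** (Noise versus erasure). *Let $(z,y)$ take values in $[-R,R]^n\times[-1,1]$. Let $O_j=z_j+N(0,\sigma_j^2)$, with independent noises. Let $S$ contain each $j$ independently with probability $\alpha_j=\min\{1,2R^2/\sigma_j^2\}$. Then*
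$$\mathbb E_S\,\mathrm{mmse}(y\mid z_S)\le\mathrm{mmse}(y\mid O).$$

*Proof.* We first treat one coordinate. For any random $Z\in[-R,R]$ and $O=Z+N(0,\sigma^2)$, we claim that
$$\mathrm{Var}\big(\mathbb E[\phi(Z)\mid O]\big)\le\min\{1,2R^2/\sigma^2\}\,\mathrm{Var}\,\phi(Z).\tag{3}$$
The bound by $1$ is Jensen's inequality. For the other bound, it suffices to bound the adjoint operator on functions of mean zero.

Let $\mathbb E\psi(O)=0$, let $f_t$ be the density of $N(t,\sigma^2)$, and put $\Psi(t)=\int\psi f_t$. We have $\int(\sqrt{f_t}-\sqrt{f_{t'}})^2\le(t-t')^2/(4\sigma^2)$. For $t,t'\in[-R,R]$, Cauchy–Schwarz therefore gives
$$(\Psi(t)-\Psi(t'))^2\le\frac{R^2}{\sigma^2}\cdot2\int\psi^2(f_t+f_{t'}).$$
With $Z'$ an independent copy of $Z$,
$$\mathrm{Var}\,\Psi(Z)=\tfrac12\mathbb E(\Psi(Z)-\Psi(Z'))^2\le\frac{2R^2}{\sigma^2}\mathbb E\psi(O)^2 .$$
This proves (3).

Now replace the observations one at a time. At step $j$, replace $O_j$ by an observation that equals $z_j$ with probability $\alpha_j$ and is blank otherwise. Condition on the current observations $F$ of all other coordinates, and put $\phi(z_j)=\mathbb E[y\mid F,z_j]$.

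Observing $O_j$ reduces the conditional squared error by $\mathrm{Var}(\mathbb E[\phi\mid F,O_j]\mid F)$. By (3), this is at most $\alpha_j\mathrm{Var}(\phi\mid F)$. The new observation reduces it by exactly $\alpha_j\mathrm{Var}(\phi\mid F)$. So no replacement increases the error. $\square$

We also use the matrix Chernoff bound [Tropp, 2012]. If $X_j$ are independent positive semidefinite $r\times r$ matrices with $\|X_j\|\le K$ and $\sum_j\mathbb EX_j\succeq aI$, then
$$\Pr\Big[\sum_jX_j\not\succeq\tfrac a2I\Big]\le re^{-a/(8K)}.\tag{4}$$

### A.2 Proof of Lemma 1

**The noise.** Put $L=\log(n/\eta)\ge1+\log n$ and $\tau=\epsilon/(3L^{3/2})$. Take independent variables $G_j\sim N(0,1)$ and $s_j\in[1,n]$, where $\Pr[s_j\ge t]=1/t$ for $1\le t\le n$. Define
$$\xi_j'=\tau s_j\big(G_j-\sqrt{2L}\big),\qquad\xi_j=\min\{\xi_j',0\}.$$
Since $\mathbb Es_j=1+\log n$, we have $\mathbb E|\xi_j|\le\tau L(1+\sqrt{2L})\le\epsilon$. Also $\Pr[\xi\ne\xi']\le ne^{-L}=\eta$.

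**The noise reaches every direction.** The case $A=0$ is trivial. Otherwise, remove redundant rows, so that $A$ has rank $r\le n$, and ignore the coordinates whose columns vanish. An invertible change of the features does not affect the mmse. By Lemma 2, we may assume that the columns are $\lambda_j\theta_j$ with $\sum_j\lambda_j\theta_j\theta_j^\top=I$.

Given $s$, the vector $A\xi'$ is Gaussian with some mean $b_s$ and covariance
$$\Sigma_s=\tau^2\sum_js_j^2\lambda_j^2\theta_j\theta_j^\top .$$
Put $\rho=16L$ and $\sigma^2=\tau^2/(4\rho)$. We claim that
$$\Pr[\Sigma_s\succeq\sigma^2I]\ge1-\eta.\tag{5}$$

Let $J=\{j:\lambda_j\ge1/(2n)\}$. The other weights sum to at most $1/2$, so $\sum_{j\in J}\lambda_j\theta_j\theta_j^\top\succeq I/2$. For $j\in J$, define
$$X_j=\begin{cases}\lambda_j\theta_j\theta_j^\top,&\rho\lambda_j\ge1,\\[2pt]\rho^{-1}\mathbf 1\{s_j\ge1/(\rho\lambda_j)\}\,\theta_j\theta_j^\top,&\rho\lambda_j<1.\end{cases}$$
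Since $1/(\rho\lambda_j)\le n$, in both cases
$$\mathbb EX_j=\lambda_j\theta_j\theta_j^\top\qquad\text{and}\qquad s_j^2\lambda_j^2\theta_j\theta_j^\top\succeq X_j/\rho .$$
Split each deterministic $X_j$ into equal pieces of norm at most $1/\rho$. By (4), $\sum_{j\in J}X_j\succeq I/4$ except with probability $re^{-\rho/16}\le\eta$. This proves (5).

**Separate noisy observations simulate the features.** Let $O_j=z_j+N(0,\sigma^2/\lambda_j)$, with independent noises. Then $AO=Az+N(0,\sigma^2I)$.

Given $O$, draw $s$ independently. If $\Sigma_s\succeq\sigma^2I$, output
$$AO+b_s+N(0,\Sigma_s-\sigma^2I),$$
and otherwise output $0$. On the event in (5), this output has the same law as $A(z+\xi')$ given $(z,y,s)$. Its joint law with $y$ is therefore within total variation $2\eta$ of that of $A(z+\xi)$. Predictions in $[-1,1]$ have squared error at most $4$, so
$$\mathrm{mmse}(y\mid O)\le\mathrm{mmse}(y\mid A(z+\xi))+8\eta.\tag{6}$$

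**Selecting the words.** Apply Lemma 3 with $\sigma_j^2=\sigma^2/\lambda_j$. The expected size of $S$ is at most
$$k_0=2R^2r/\sigma^2=1152\,rR^2L^4/\epsilon^2.$$
By the scalar Chernoff bound, $\Pr[|S|>2k_0]\le e^{-k_0/3}\le\eta$. Hence some $S$ with $|S|\le2k_0$ satisfies
$$\mathrm{mmse}(y\mid z_S)\le\frac{\mathrm{mmse}(y\mid O)}{1-\eta}\le\mathrm{mmse}(y\mid O)+2\eta .$$
Together with (6), this proves the lemma. $\square$

### A.3 Completing the proof of Theorem 3

Give the twin the representation $z(x)+\xi$ and the standard basis as its dictionary. Adding any vector $e$ to the logits changes the KL divergence by
$$-\sum_jp_j^*e_j+\log\sum_jp_j\exp(e_j).\tag{7}$$
For $e=\xi\le0$, this is at most $\sum_jp_j^*|\xi_j|$, whose expectation is at most $\epsilon$.

A head with error $\delta$ gives $\mathrm{mmse}(y\mid A(z+\xi))\le4\delta$. Let $S$ be as in Lemma 1, and put $\hat y=\mathbb E[y\mid z_S]$. The sign of $\hat y$ has error
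$$\tfrac12\mathbb E(1-|\hat y|)\le\tfrac12\mathbb E(1-\hat y^2)=\tfrac12\mathrm{mmse}(y\mid z_S)\le2\delta+5\eta.\qquad\square$$

## B Proof of the main theorem

### B.1 Sufficiency

Let $u(x)$ be a positive vector independent of the test. Words with $q_j=0$ are never sampled. A union bound over the other words gives
$$\Pr_S\big[\exists j\in S:\ |u_j-u_j^*|>\gamma q_j\big]\le\sum_{j:q_j>0}q_j\frac{|u_j-u_j^*|}{\gamma q_j}\le\frac{\|u-u^*\|_1}{\gamma}.\tag{8}$$

For a ratio test, use the head $g(\exp(z_S))=g(p_S)$, which has width at most $k$. Pinsker's inequality and Assumption 1 give $\mathbb E_{DS}\|p-p^*\|_1\le\sqrt{2\epsilon/\mu}$. By (2) and (8), the bound in (a) holds on average over $(S,g)$, and hence for some choice of $(S,g)$.

For an anchored test, use $g(u_S)$ with
$$u_j=\exp\langle v(x),v_j-v_0\rangle=\frac{e^\Delta p_j}{p(B)},\qquad\Delta=\log Z_{\rm bulk}-\langle v(x),v_0\rangle .$$
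Put $t=\|p-p^*\|_1+|\Delta|$. If $t\le p_b/2$, then $p(B)\ge p_b/2$ and
$$\|u-u^*\|_1\le\frac{|e^\Delta-1|+\|p-p^*\|_1}{p(B)}+\Big|\frac1{p(B)}-\frac1{p^*(B)}\Big|\le\frac{4t}{p_b^2}.$$
If $t>p_b/2$, then $4t/(\gamma p_b^2)\ge1$. In both cases the probability in (8) is at most $4t/(\gamma p_b^2)$.

Finally, $\mathbb E_{DS}\,t\le\sqrt{2\epsilon/\mu}+\epsilon/\mu$. This gives the bound in (c) when $\epsilon\le\mu$, and the bound is trivial otherwise.

### B.2 Necessity for ratio tests

We first fix a vector $\pi$ of thresholds and construct a classifier whose margin on word $j$ is proportional to $\pi_j$. A fixed-point argument then makes the thresholds agree with the sampling probabilities.

If one label has probability below $28\delta$, a constant test suffices. We therefore assume that both labels have probability at least $28\delta$.

**Parameters.** Put $R=14\log(400n/(\delta\epsilon^2))$. Evaluate the bound (1) with parameters $\epsilon/2$ and $\eta=\delta$, and round it up. Let $k$ be the smaller of this number and $n$. Then $k$ satisfies the bound in (b). Set
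$$M=\frac{400k}{\delta\epsilon^2},\qquad\gamma'=\frac{M^{-9}}{4k},\qquad\gamma=M^{-11}\le\frac{\gamma'}{4k}.$$
Let $\Pi$ be the finite set of vectors $\pi\in\mathbb R^n$ whose entries are integer powers of two, are at least $1/(4n)$, and sum to at most one.

**Step 1: a student for each $\pi\in\Pi$.** A *plain draw* at $x$ is the vector
$$w=M^a\big(p^*(x)+M^{-b}\,\pi\odot U\big),\tag{9}$$
where $a$, $b$ and $U$ are independent and uniform on $[-4,4]$, $[1,9]$ and $[1,2]^n$, respectively.

To form a *decoy draw* at $x$, choose a uniformly random label. Draw an independent context $x'$ from $\mathcal D_{DS}$ conditioned on that label. Take a plain draw $w'$ at $x'$, with scale $M^a$, and set
$$w_j=w_j'+M^{a+1}p_j^*(x)\,\mathbf 1\{p_j^*(x)\ge\pi_j/M\}.$$

The student makes a plain or a decoy draw with probability $1/2$ each, and uses the logits $\log w_j$. All weights lie in $[M^{-13}/(4n),M^6]$, so the logits lie in $[-R,R]$.

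We next bound its loss. For a plain draw, $p_j^*/p_j\le1+2/M$ for all $j$. For a decoy draw, the entries of $w/M^{a+1}$ sum to at most $1+2/M$, so the same bound holds whenever $p_j^*\ge\pi_j/M$. The remaining words have total ground-truth probability at most $1/M$. They satisfy $w_j/M^{a+1}\ge M^{-10}\pi_j$, and hence $p_j^*/p_j\le(1+2/M)M^9$. In either mode,
$$D_{\rm KL}(p^*\|p)\le\frac{2+9\log M}{M}\le\frac9{\sqrt M}\le\frac\epsilon2 .$$

The twin of this student, with parameter $\epsilon/2$, has loss at most $\epsilon$. By transferability, it has a head of width $r$ and error at most $\delta$. Theorem 3 gives a set $S=S_\pi$ with $|S|\le k$ and a classifier $h(w_S)$ with error at most $7\delta$. We may take $S$ nonempty. On plain draws alone, $h$ has error at most $14\delta$.

For $u\in\mathbb R^S$, write $\|u\|_\pi=\max_{j\in S}|u_j|/\pi_j$. Call a context $x$:

- *low* if $\|p_S^*(x)\|_\pi<1/M$;
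- *high* if $\|p_S^*(x)\|_\pi>M$;
- *regular* otherwise.

**Step 2: low contexts are rare.** Conditioned on either label, $h$ errs on plain draws with probability at most $14\delta/(28\delta)=1/2$. Thus $h(w_S')$ takes each sign with probability at least $1/4$, independently of $x$.

At a low context, a decoy draw has $w_S=w_S'$. Hence $h$ errs there with probability at least $1/8$ overall, and
$$\Pr[x\text{ is low}]\le56\delta.\tag{10}$$

**Step 3: a margin at regular contexts.** For $u\in(0,\infty)^S$, let $g_\pi(u)$ be the more likely value of
$$h\Big(M^{a'}\big(u/\|u\|_\pi+M^{-b'}\pi_S\odot U'\big)\Big),\tag{11}$$
with ties resolved as $+1$. Here $a'$, $b'$ and $U'$ are independent and uniform on $[-2,2]$, $[3,7]$ and $[1+\frac1{4k},2-\frac1{4k}]^S$. The function $g_\pi$ is measurable and scale-invariant.

Suppose $x$ is regular and $\|u-p_S^*(x)\|_\pi\le\gamma'$. Then $t=\log_M\|u\|_\pi$ lies in $[-2,2]$. The argument of $h$ in (11) has the form (9) on $S$, with
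$$a=a'-t,\qquad b=b'-t,\qquad U_j=U_j'+M^b\,\frac{u_j-p_j^*(x)}{\pi_j}.$$
These variables lie in the ranges allowed in (9), because $M^b\gamma'\le1/(4k)$.

Relative to their laws in a plain draw, $a$ and $b$ each have density at most $2$. Given $a$ and $b$, the vector $U_S$ has density at most $(1-\frac1{2k})^{-k}\le2$. The law of the argument in (11) is therefore at most $8$ times the law of a plain draw at $x$, restricted to $S$.

If $g_\pi(u)\ne y(x)$, then (11) is wrong with probability at least $1/2$. In that case $h$ errs on plain draws at $x$ with probability at least $1/16$. By Markov's inequality, the contexts with this last property have probability at most $16\cdot14\delta=224\delta$. Every regular context outside this set satisfies
$$g_\pi(u)=y(x)\quad\text{whenever}\quad\|u-p_S^*(x)\|_\pi\le\gamma'.\tag{12}$$

**Step 4: matching thresholds to sampling probabilities.** On the set $Q=\{q\in[0,1]^n:\sum_jq_j\le k\}$, define
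$$\Phi(q)=\mathrm{conv}\{\mathbf 1_{S_\pi}:\ \pi\in\Pi,\ q_j\le4k\pi_j\text{ for all }j\}\subseteq Q.$$
This set is nonempty, since rounding each $q_j/(4k)+1/(4n)$ up to a power of two gives an admissible $\pi$. The graph of $\Phi$ is closed, because $\Pi$ is finite and the constraints are closed.

Kakutani's theorem [1941] states that a correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point if its graph is closed and its values are nonempty and convex. So some $q$ lies in $\Phi(q)$. Equivalently, there is a random $\pi\in\Pi$ such that, for all $j$,
$$\Pr[j\in S_\pi]=q_j\qquad\text{and}\qquad q_j\le4k\pi_j\ \text{ almost surely}.\tag{13}$$

Use $(S_\pi,g_\pi)$ as the test. Since $\gamma q_j\le\gamma'\pi_j$, statement (12) implies (2). By Markov's inequality and (13), for every $x$,
$$\Pr_\pi[x\text{ is high}]\le\frac1M\,\mathbb E_\pi\sum_{j\in S_\pi}\frac{p_j^*}{\pi_j}\le\frac{4k}M\,\mathbb E_\pi\sum_{j\in S_\pi}\frac{p_j^*}{q_j}\le\frac{4k}M\le\delta .$$
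The total failure probability is at most $56\delta+224\delta+\delta\le300\delta$. This proves (b).

### B.3 Necessity for anchored tests

Take $R=14\log(400n/(\delta\epsilon^2p_b))$, and define $k,M,\gamma',\gamma,\Pi$ as before. For $\pi\in\Pi$, let the student have logits $\log w_j$, where
$$w=u^*(x)+M^{-1}\pi\odot U,\qquad U\sim\mathrm{Unif}[1,2]^n .$$
These logits lie in $[-R,R]$. The loss is at most $2/M\le\epsilon/2$. Moreover $0\le\log Z_{\rm bulk}\le2/M$, because $u^*$ sums to one on the bulk.

Consider its twin with parameter $\epsilon/2$, and denote the twin's bulk partition function by $\tilde Z_{\rm bulk}$. Since $\xi\le0$, Jensen's inequality gives
$$\sum_{j\in B(x)}\frac{w_j}{Z_{\rm bulk}}\xi_j\le\log\frac{\tilde Z_{\rm bulk}}{Z_{\rm bulk}}\le0 .$$
Thus $\mathbb E|\log\tilde Z_{\rm bulk}|\le\epsilon$. The twin has loss at most $\epsilon$ and is $\epsilon$-anchored with $v_0=0$. Transferability with anchors and Theorem 3 give a set $S=S_\pi$ of size at most $k$ and a classifier $h(w_S)$ with error at most $7\delta$.

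Let $g_\pi(u)$ be the more likely value of $h(u+M^{-1}\pi_S\odot U')$, with $U'$ as in Step 3. If $\|u-u_S^*(x)\|_\pi\le\gamma'$, the law of this argument is at most twice the law of $w_S$ at $x$. A wrong value of $g_\pi(u)$ then forces $h$ to err at $x$ with probability at least $1/4$. Such contexts have probability at most $28\delta$.

Choosing $\pi$ at random as in (13) gives a $(k,\gamma,28\delta)$-anchored test. This completes the proof of Theorem 5. $\square$

## C Proofs for Section 3

### C.1 Proof of Theorem 1

Let $x=(y,J)$, where $y$ is a uniform sign and $J$ is independent and uniform on $\{2,\dots,n\}$. The ground-truth logits are
$$z_1^*=0,\qquad z_J^*=-y\log3,\qquad z_j^*=-2\log n\ \text{ otherwise}.$$
Take $B(x)=\{2,\dots,n\}$. The bulk partition function is $3^{-y}+(n-2)/n^2$, and the second term is at most $1/8$. The stated bounds on $p_1^*$ follow, and Assumption 2 holds with $p_b=1/4$.

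We have $u_1^*\ge2$ if $y=1$, and $u_1^*\le1/3$ if $y=-1$. Hence $\mathrm{sign}(u_1-1)$ is a $(1,\frac12,0)$-anchored test, and Theorem 5(c) gives the first claim.

For the second claim, apply Theorem 3 to the ground truth itself, with $R=2\log n$ and $\eta=0.01$. A head of width $r$ and error at most $0.1$ on the twin gives a function of $z_S^*$ with error at most $1/4$, where $|S|\le Cr\log^6n/\epsilon^2$.

On the event $J\notin S$, these logits are independent of $y$. Their error is therefore at least $\frac12(1-|S|/(n-1))$. This forces $|S|\ge(n-1)/2$, which gives the bound on $r$. $\square$

### C.2 Proof of Theorem 2

We use the weak-type inequality of Burkholder [1966]. There is an absolute constant $C_0\ge1$ such that, if $d_i$ are the martingale differences of an integrable $f$ along a finite filtration and $c_i\in\{0,1\}$, then
$$\Pr\Big[\Big|\sum_ic_id_i\Big|\ge t\Big]\le C_0\,\frac{\mathbb E|f|}t\qquad\text{for all }t>0.\tag{14}$$

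**The task.** Identify words with strings $\omega=(\omega_1,\dots,\omega_\ell)$, where $\omega_i=(a_i,b_i)\in\{\pm1\}^2$. A context consists of the following independent variables:

- a uniform label $y$;
- a uniform sign $s(\cdot)$ for every prefix of the bit string $a_1,b_1,\dots,a_\ell,b_\ell$;
- a variable $U_\omega\sim\mathrm{Unif}[-1,1]$ for every word.

Define
$$W(\omega)=\frac1{\sqrt\ell}\sum_{i=1}^\ell\begin{cases}s(\omega_{<i})\,a_i,&y=-1,\\ s(\omega_{<i},a_i)\,b_i,&y=+1.\end{cases}$$
Put $f=\sin W$ and $\beta=1/(80C_0)$. The ground-truth logits are $z^*=f+\beta U$. In particular, $p_\omega^*\ge e^{-4}/n$.

**A narrow head.** Let $\omega$ be a uniform word. Define a linear operator on functions of $\omega$ by
$$Tz=\sum_{i=1}^\ell\big(\mathbb E[z\mid\omega_{\le i}]-\mathbb E[z\mid\omega_{<i},a_i]\big).$$
It annihilates constants and satisfies (14).

Fix a context. As $\omega$ is revealed bit by bit, the summands of $W$ are independent uniform signs. If $y=-1$, revealing $b_i$ does not change the conditional law of $W$, so $Tf=0$. If $y=+1$, revealing $a_i$ does not change it, so $Tf=f-\mathbb E_\omega f=f$. By the central limit theorem, $\Pr_\omega[|f|\ge1/2]\ge1/2$ for large $\ell$.

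The logits of any student can be written as $z=f+E+\text{constant}$, where $E=\beta U+\log(p/p^*)$. Let $\kappa=D_{\rm KL}(p^*\|p)$. Then
$$\sum_\omega p_\omega^*\Big|\log\frac{p_\omega}{p_\omega^*}\Big|\le\kappa+\|p-p^*\|_1\le\kappa+\sqrt{2\kappa}.$$
Hence $\mathbb E_\omega|E|\le\beta+e^4(\kappa+\sqrt{2\kappa})$. This is at most $2\beta$ when $\kappa\le c_0$, for a suitable absolute constant $c_0$. In that case (14) gives $\Pr_\omega[|TE|\ge1/4]\le0.1$.

The fraction of words with $|Tz(\omega)|\ge1/4$ is then at least $0.4$ if $y=+1$, and at most $0.1$ if $y=-1$. By Hoeffding's inequality, $r=\lceil C\log(2/\delta)\rceil$ independent uniform words distinguish these cases with error at most $\delta/2$.

If the loss is at most $c_0\delta/2$, then $\Pr[\kappa>c_0]\le\delta/2$. Some fixed choice of the $r$ words therefore has total error at most $\delta$. Each $Tz(\omega)$ is linear in the representation, so this classifier is a head of width $r$.

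**Few logits do not suffice.** Fix a set $S$ of $k$ words. Call a prefix $\omega_{<i}$ *branching* if two words of $S$ extend it with different values of $\omega_i$. There are at most $k-1$ branching prefixes.

At any other prefix of a word in $S$, all words of $S$ passing through it receive the same uniform sign, under either label. Signs at different prefixes are independent. We may therefore couple the two labels so that the increments agree at all non-branching prefixes.

Under this coupling, the two values of $f(\omega)$ differ by at most $2k/\sqrt\ell$ for each $\omega\in S$. After adding the uniform noises, the two laws of $z_S^*$ are within total variation $k^2/(\beta\sqrt\ell)$. This is at most $1/2$ when $k\le\sqrt{\beta/2}\,\ell^{1/4}$, and then every classifier has error at least $1/4$. $\square$

## D Remaining proofs for Section 4

### D.1 Proof of Corollary 1

Round each logit toward zero to the finite grid $\mathcal G=\epsilon\mathbb Z\cap[-R,R]$. By (7), this raises the loss by at most $2\epsilon$.

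The students with logits in $\mathcal G$ and loss at most $\epsilon_0+2\epsilon$ form a class that is closed under random mixtures. There are finitely many rules $(S,h)$ with $S$ satisfying (1) and $h:\mathcal G^S\to\{\pm1\}$. Assign to each student the vector of errors of all these rules. These vectors form a convex set.

By transferability and Theorem 3, every vector in this set has an entry at most $\delta_1=2\delta+5\eta$. The set is therefore disjoint from the open orthant in which all entries exceed $\delta_1$. A separating hyperplane gives a distribution over rules whose expected error is at most $\delta_1$ for every student in the class. Composing these rules with the rounding proves the corollary. $\square$

### D.2 Proof of Theorem 4

Choose unit vectors $\tilde v_1,\dots,\tilde v_n$ in dimension at most $Ck^2\log n$, with pairwise inner products at most $1/k$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Use them as the dictionary, with representation
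$$\tilde v(x)=\sum_jz_j(x)\tilde v_j+\sqrt\epsilon\,G,\qquad G\sim N(0,I).$$

Each new logit differs from $z_j$ by an $N(0,\epsilon)$ variable and a term of size at most $mR/k\le\epsilon/4$. By (7) and Jensen's inequality, the expected loss increases by at most $\epsilon/4+\epsilon/4+\epsilon/2=\epsilon$.

A head of width $r$ is a function of $P\tilde v(x)$, for an orthogonal projection $P$ of rank at most $r$. Put
$$\beta=\frac{\eta\sqrt\epsilon}{mR},\qquad S=\{j:\|P\tilde v_j\|_2>\beta\},$$
so that $k=2r/\beta^2$. The Gram matrix of $\{\tilde v_j\}_{j\in S}$ has norm at most $1+|S|/k$. Therefore
$$|S|\beta^2\le\sum_{j\in S}\|P\tilde v_j\|_2^2\le r\Big(1+\frac{|S|}k\Big)=r+\frac{|S|\beta^2}2,$$
which gives $|S|\le k$.

Given $z$, the words outside $S$ shift the mean of $P\tilde v(x)$ by at most $mR\beta=\eta\sqrt\epsilon$. Omitting them changes this Gaussian law by at most $\eta$ in total variation. The head can thus be simulated from $z_S$ with error at most $\delta+\eta$, and the optimal deterministic function of $z_S$ does at least as well. $\square$
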